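# Agnostic Compression of Power-Law Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zipf distributions with unknown symbol order have small expected redundancy and large worst-case redundancy. Real sources follow Zipf's law only approximately, so we ask which of the two is paid by a code that must compete with the best Zipf distribution on an *arbitrary* i.i.d. source. The answer is neither. We determine this agnostic redundancy, with its leading constant, for every order $\alpha>0$ and every alphabet whose rarest symbols are unlikely to appear. Per symbol, it is asymptotic to the worst-case redundancy at a block length longer by a logarithmic factor. For $\alpha>1$, $k$ symbols and block length $n$, it diminishes exactly when $n\gg k^{1/\alpha}/\log k$. The worst case requires $n\gg k^{1/\alpha}$, while for expected redundancy polylogarithmic $n$ suffices. We also find the sharp regret of next-symbol prediction and the price of a small departure from Zipf's law. Absolute discounting attains all these bounds, whereas every Bayes mixture over the class can fail.

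**Keywords:** Power law, Zipf, Universal compression, Misspecification, Absolute discounting

## 1 Introduction

### 1.1 Definitions

Let $\mathcal P$ be a class of distributions over $[k]=\{1,\ldots,k\}$. A code is a distribution $q$ over $[k]^n$, and its regret on $x^n$ relative to $p$ is $\log\frac{p(x^n)}{q(x^n)}$, where $p(x^n)=\prod_t p(x_t)$. The *expected* and *worst-case* redundancies are
$$\bar R(\mathcal P^n)=\min_q\max_{p\in\mathcal P}\mathbb E_{p}\log\frac{p(X^n)}{q(X^n)},\qquad 
\hat R(\mathcal P^n)=\min_q\max_{p\in\mathcal P}\max_{x^n}\log\frac{p(x^n)}{q(x^n)}.$$
The first assumes that the data are i.i.d. and that their distribution lies in $\mathcal P$. The second assumes nothing. Keeping only the i.i.d. assumption gives the *agnostic redundancy*
$$\tilde R(\mathcal P^n)=\min_q\max_{r\in\Delta_k}\max_{p\in\mathcal P}\mathbb E_{r}\log\frac{p(X^n)}{q(X^n)},$$
where $\Delta_k$ is the set of all distributions over $[k]$. Thus $\bar R\le\tilde R\le\hat R$.

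Its counterpart for prediction is
$$\tilde\rho_n(\mathcal P)=\min_q\max_{r\in\Delta_k}\max_{p\in\mathcal P}\mathbb E_{r}\log\frac{p(X_n)}{q(X_n\mid X^{n-1})}.$$
This is the amount by which the expected KL error of an estimate of $r$ exceeds that of the best fit in $\mathcal P$.

### 1.2 Previous results

When the order of the symbols is known, power-law envelopes of order $\alpha>1$ have redundancy $\Theta(n^{1/\alpha})$ [1, 2]. Falahatgar, Jafarpour, Orlitsky, Pichapati and Suresh [3] considered an unknown order. They showed that
$$\bar R=\Theta(n^{1/\alpha}\log k)\ \text{ for }k>n,\qquad \hat R\ge n\log\frac{k-n}{n^\alpha C_{k,\alpha}}\ \text{ for }n\le k^{1/\alpha},$$
where $C_{k,\alpha}=\sum_{i\le k}i^{-\alpha}$. For the permutations of a Zipf distribution and $k=n^{\gamma+o(1)}$ with $\gamma>1/\alpha$, Feder, Fogel, Shoshani and Urbanke [4] recently obtained the leading term
$$\bar R\sim\Gamma(1-1/\alpha)\,(n/\zeta(\alpha))^{1/\alpha}\log(k/n^{1/\alpha}).$$

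Feder and Polyanskiy [5] studied $\tilde R$ under the name PAC regret, and asked whether it is closer to $\bar R$ or to $\hat R$. For Gaussian location families they proved $\tilde R=\bar R+o(1)$. Their other results, and those of Vituri and Feder [6] on prediction, also point to $\bar R$, apart from specially constructed examples. For power laws we know of no bounds on $\tilde R$ beyond those inherited from $\bar R$ and $\hat R$.

Our code is the absolute-discounting rule of Ney, Essen and Kneser [7]. Its optimality for estimating sources that do follow a power law was studied in [8].

### 1.3 Distribution model

The gap found in [3] has two possible causes. The worst-case sequences may be hard because they do not follow Zipf's law, or because they do not look like the output of any i.i.d. source. The distinction matters, since word frequencies never follow the law exactly. Agnostic redundancy separates the two causes. We show that the first accounts for the whole gap in the exponent, and the second for a further power of a logarithm.

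Section 2 fixes notation and Section 3 states the results. Section 4 proves bounds for general classes, and Section 5 applies them to power laws. Section 6 treats nearly Zipf sources and Bayes mixtures.

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, $y_+=\max(y,0)$, and $D(r\|p)$ is the KL divergence. In a sequence, $\mu_x$ is the multiplicity of symbol $x$, $\varphi_+$ is the number of distinct symbols, and $\varphi_1$ is the number appearing once. The $i$th largest probability of $p$ is $p_{(i)}$.

Absolute discounting with discount $\delta\in(0,1)$ predicts the first symbol uniformly. After $t\ge1$ symbols it predicts
$$q_\delta(x\mid x^t)=\frac{(\mu_x-\delta)_+}{t}+\frac{\delta\varphi_+}{t}\cdot\frac1k .$$
We write $\eta=1-\delta$ throughout.

### 2.2 Problem statement

Fix $\alpha>0$ and an integer $i_0\ge0$. Call $\mathcal P$ a *power-law class* with constant $c$, which may depend on $k$, if

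- $\mathcal P$ is closed under permutations of $[k]$;
- every $p\in\mathcal P$ satisfies $p_{(i)}\le ci^{-\alpha}$ for all $i$;
- some $p^*\in\mathcal P$ has $p^*_i=ci^{-\alpha}$ for all $i_0<i\le k$.

Both classes of [3] qualify. The permutations of $\mathrm{zipf}(\alpha,k)$ do so with $c=1/C_{k,\alpha}$ and $i_0=0$. For $\alpha>1$, fixed $c>1/\zeta(\alpha)$ and large $k$, so does the unordered envelope class $\mathcal E_{(ci^{-\alpha},k)}=\{p:p_{(i)}\le ci^{-\alpha}\ \forall i\}$. There $p^*$ is obtained by scaling down the first $i_0$ envelope values. Note that $c=\Theta(1)$ whenever $\alpha>1$.

We consider the large-alphabet regime, in which the rarest symbol is unlikely to appear:
$$n\to\infty,\qquad cnk^{-\alpha}\to0.\tag{1}$$
Define
$$L=\log\frac{k}{\min\{n,\ (cnk)^{1/(\alpha+1)}\}},$$
which tends to infinity under (1).

For $a>0$, let $\epsilon(a)$ be the root in $(0,1)$ of $\epsilon^{\alpha+1}=a(1-\epsilon)$, and let
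$$\Psi(a)=\alpha\,\epsilon(a)+\log\frac1{1-\epsilon(a)}.$$
The root is within a factor of two of $\min\{1,a^{1/(\alpha+1)}\}$. The function $\Psi$ is increasing and at least $\epsilon(a)$, with
$$\Psi(a)\sim(\alpha+1)a^{1/(\alpha+1)}\ \ (a\to0),\qquad \Psi(a)=\log a+\alpha+o(1)\ \ (a\to\infty).$$

## 3 Results

**Theorem 1.** *Let $\mathcal P$ be a power-law class, assume (1), and put*
$$a_0=\frac{ck}{n^\alpha},\qquad a_1=\frac{ck}{(nL/\alpha)^\alpha},\qquad a_2=\frac{ck}{(2nL/\alpha)^\alpha}.$$
*Then*
$$\frac{\hat R(\mathcal P^n)}n=\Psi(a_0)+o(\epsilon(a_0)),\qquad
\frac{\tilde R(\mathcal P^n)}n=\Psi(a_1)+o(\epsilon(a_1)),\qquad
\tilde\rho_n(\mathcal P)=\Psi(a_2)+o(\epsilon(a_2)).$$
*The code $q_\delta$ attains all three whenever $\eta\to0$ and $\log(1/\eta)=o(L)$.*

The first formula is the benchmark for the other two, which replace $n$ by $nL/\alpha$ and by $2nL/\alpha$. We note four consequences.

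*Three different orders.* For $\alpha>1$ and $n^{1/\alpha}\ll k\ll n^\alpha$,
$$\hat R\sim(\alpha+1)(cnk)^{\frac1{\alpha+1}},\qquad \tilde R\sim\Big(\frac\alpha L\Big)^{\frac\alpha{\alpha+1}}\hat R,\qquad \tilde\rho_n\sim 2^{-\frac\alpha{\alpha+1}}\,\frac{\tilde R}n .$$
For example, when $\alpha=2$ and $k=n$, the expected, agnostic and worst-case redundancies have orders
$$\sqrt n\log n,\qquad (n/\log n)^{2/3},\qquad n^{2/3}.$$
So for the question of [5], power laws fall on the worst-case side in the exponent, yet $\tilde R/\hat R\to0$. The linear worst-case redundancy found in [3] also does not persist when $k\ll n^\alpha$.

*Thresholds.* For Zipf distributions with $n,k\to\infty$, the per-symbol quantities diminish exactly under the following conditions.

| | $\hat R/n\to0$ | $\tilde R/n\to0$, and likewise $\tilde\rho_n\to0$ |
|---|---|---|
| $\alpha>1$ | $n\gg k^{1/\alpha}$ | $n\gg k^{1/\alpha}/\log k$ |
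| $\alpha=1$ | $n\gg k/\log k$ | $n\gg k/(\log k\,\log\log k)$ |

Under (1) these conditions say that $a_j\to0$. Where $cnk^{-\alpha}$ is bounded away from zero we have $n\gg k$, and all three quantities diminish even for $\Delta_k$.

*Very large alphabets.* For $\alpha>1$ and $k\gg(n\log n)^\alpha$,
$$\hat R-\tilde R=\alpha n\log\Big(\frac1\alpha\log\frac kn\Big)+o(n).$$

*No tuning.* If $\alpha>1$ and $n\le k^{\alpha-\Omega(1)}$, then $L=\Theta(\log k)$. The discount $\delta=1-1/\log k$ is then optimal without knowledge of $n$, $\alpha$ or $c$.

**Interpretation.** The hardest sequences contain many symbols that appear exactly once, and the best $p$ gives these symbols the highest available ranks. An i.i.d. source cannot avoid repetitions, and a repeated symbol costs the coder about $L$ nats less than a new one. To keep repetitions rare, the source must spread over about $L$ times as many symbols as it displays. This pushes them to lower ranks, where the power law itself codes them poorly. A gain from $n$ to $n\log n$ is also known in entropy estimation [9], where it comes from polynomial approximation.

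The next result shows that even a polynomially small departure from the law destroys the rate $n^{1/\alpha}$. Let $\tilde R_\Lambda$ be defined like $\tilde R$, with the source restricted by $n\min_{p\in\mathcal P}D(r\|p)\le\Lambda$.

**Theorem 2.** *Let $\mathcal P$ be a power-law class with $\alpha>1$. Let $k=n^{\gamma+o(1)}$ and $\Lambda=n^\beta$, where $\frac1\alpha<\beta<\min\{1,\frac{1+\gamma}{1+\alpha}\}$. Then*
$$\tilde R_\Lambda(\mathcal P^n)\sim\frac{1+\gamma-(\alpha+1)\beta}{\alpha\beta-1}\,\Lambda,$$
*and the codes of Theorem 1 attain this value.*

Neither classical minimax code is agnostically optimal. As for Gaussian families [5], Shtarkov's code [10] has agnostic regret $\hat R$; here this is seen by taking $r$ to be a point mass. The minimax code for $\bar R$ is a Bayes mixture over $\mathcal P$, and such mixtures can do far worse.

**Theorem 3.** *Let $\mathcal P$ be a power-law class with $\alpha\ge1$, and let $n\ge i_0$ and $k\ge3n$. For every mixture $q$ of distributions in $\mathcal P^n$ there are $r\in\Delta_k$ and $p\in\mathcal P$ with*
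$$\mathbb E_r\log\frac{p(X^n)}{q(X^n)}\ge\frac n2\log\frac{k-2n}n-\alpha n\log(2eC_{k,1}).$$

For $k=n^\gamma$ with $1<\gamma\le\alpha$, this is $\Omega(n\log n)$, while $\tilde R=o(n)$.

## 4 Bounds for general classes

### 4.1 Upper bound

Fix $n\ge2$, a distribution $p$, and a real number $m\in(0,n)$. The number $m$ is used only in the analysis. Put
$$s=n-m,\qquad\theta_x=sp_x,\qquad z_x=\log\frac{k\theta_x}{\delta m},\qquad B=\log\frac{\eta k}{e\delta m},\qquad S_j=\sum_x(z_x)_+^j.$$
Then $e\theta_x/\eta=e^{z_x-B}$. Throughout this subsection we assume
$$B\ge6+2\log(1/\eta).\tag{2}$$
If a symbol with $p_x=0$ appears, the regret is $-\infty$ and there is nothing to prove.

We first split the regret into one term per symbol. The product formula below is essentially that of the Pitman–Yor process [11], and the change of scale from $n$ to $s$ is a form of Poisson tilting [2, 12].

**Lemma 4.** *For every $x^n$,*
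$$\log\frac{p(x^n)}{q_\delta(x^n)}\le n\log\frac ns+\log(e\sqrt n)+\sum_xg_x(\mu_x),$$
*where $g_x(0)=0$ and, for $j\ge1$,*
$$g_x(j)=\begin{cases}z_x-(j-1)(B-z_x),&z_x\le B,\\ 2z_x-B,&z_x>B.\end{cases}$$

*Proof.* Let $\pi_j=\prod_{l=1}^{j-1}(l-\delta)$. Multiplying the conditional probabilities and using $\varphi_+\le n$,
$$q_\delta(x^n)\ge\frac{\delta^{\varphi_+-1}(\varphi_+-1)!}{k^{\varphi_+}(n-1)!}\prod_{x:\mu_x\ge1}\pi_{\mu_x}\ge\frac{\delta^{\varphi_+}\varphi_+!}{k^{\varphi_+}\,n!}\prod_{x:\mu_x\ge1}\pi_{\mu_x}.$$
Now $\varphi_+!\ge m^{\varphi_+}e^{-m}$, $n!\le e\sqrt n\,(n/e)^n$, and $e^{m-n}=\prod_xe^{-\theta_x}$. Hence
$$\frac{p(x^n)}{q_\delta(x^n)}\le e\sqrt n\,\Big(\frac ns\Big)^n\prod_{x:\mu_x\ge1}e^{z_x}\,\frac{\theta_x^{\mu_x-1}e^{-\theta_x}}{\pi_{\mu_x}}.$$
Since $\pi_j\ge\eta^{j-1}$, the fraction for a symbol of multiplicity $j$ is at most $e^{(j-1)(z_x-B)}$. This settles the case $z_x\le B$ and the case $j=1$. For $j\ge2$ we also have $\pi_j\ge\eta\,(j-2)!$, so the fraction is at most $\theta_x/\eta\le e^{z_x-B}$. ∎

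A worst-case sequence can collect about $z_x$ from every symbol with $z_x>0$. The next lemma shows that an i.i.d. source collects only about $z_x^2/2B$.

**Lemma 5.** *For every $x^n$ and every $r\in\Delta_k$,*
$$\log\frac{p(x^n)}{q_\delta(x^n)}\le n\log\frac ns+\log(e\sqrt n)+S_1+\frac{S_2}B,\tag{3}$$
$$\mathbb E_r\log\frac{p(X^n)}{q_\delta(X^n)}\le n\log\frac ns+\log(e\sqrt n)+\frac n{n-1}\Big(\frac{S_2}{2B}+\frac{8S_3}{B^2}\Big),\tag{4}$$
$$n\,\mathbb E_r\log\frac{p(X_n)}{q_\delta(X_n\mid X^{n-1})}\le n\log\frac ns+\frac n{n-1}\Big(\frac{S_2}{4B}+\frac{8S_3}{B^2}\Big).\tag{5}$$

*Proof.* Inequality (3) follows from $g_x\le(z_x)_++(z_x)_+^2/B$.

For (4), fix $x$ and write $z=z_x$. If $z\le0$, then $g_x\le0$. If $z>B/2$, then $g_x\le2z\le8z^3/B^2$.

In the remaining case $0<z\le B/2$, let $b=B-z$, so that $1/b\le1/B+2z/B^2$. The convex function $v\mapsto(Be^{-v}-b)_+$ equals $z$ at $0$ and vanishes from $\log(1+z/b)\le z/b$ onward. Therefore
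$$Be^{-v}-b\le(z-bv)_+\qquad(v\ge0).\tag{6}$$
As $g_x(j)=B\,\mathbb I_{j\ge1}-bj$ and $\mu_x$ is binomial with parameters $n$ and $r_x$,
$$\mathbb E\,g_x(\mu_x)=n\int_0^{r_x}\big(B(1-y)^{n-1}-b\big)\,dy\le\frac n{n-1}\int_0^\infty(z-bv)_+\,dv=\frac n{n-1}\cdot\frac{z^2}{2b}.$$
Summing over $x$ proves (4).

For (5) we use a leave-one-out argument, as in [13]. The prediction depends on the past only through its multiplicities. So the left side of (5) equals
$$\mathbb E\sum_{t=1}^n\log\frac{p(X_t)}{q_\delta(X_t\mid X^{-t})},$$
where $X^{-t}$ is $X^n$ with $X_t$ removed. Multiplicities below refer to all of $X^n$.

A symbol with $\mu_x\ge2$ is predicted with probability at least $(\mu_x-1-\delta)/n$. A symbol with $\mu_x=1$ is predicted with probability
$$\frac{\delta(\varphi_+-1)}{(n-1)k}\ge\frac{\delta\varphi_1}{nk},$$
because either $\varphi_+>\varphi_1$ or $\varphi_+=\varphi_1=n$. The sum over $t$ is thus at most
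$$n\log\frac ns+\varphi_1\log\frac m{\varphi_1}+\sum_{x:\mu_x=1}z_x+\sum_{x:\mu_x\ge2}\mu_x\log\frac{\theta_x}{\mu_x-1-\delta}.$$
Moreover,
$$\varphi_1\log\frac m{\varphi_1}\le m-\varphi_1=(n-\varphi_1)-s\le\sum_{x:\mu_x\ge2}(\mu_x-\theta_x).$$
The sum is therefore at most $n\log\frac ns+\sum_xf_x(\mu_x)$, where
$$f_x(0)=0,\qquad f_x(1)=z_x,\qquad f_x(j)=j\log\frac{\theta_x}{j-1-\delta}+j-\theta_x\quad(j\ge2).$$

For $j\ge2$ we have two bounds. Since $j-1-\delta\ge\eta$, we have $f_x(j)\le-j(B-z_x)$. Since $j\log(\theta_x/j)+j-\theta_x\le0$, we also have, by (2),
$$f_x(j)\le j\log\frac j{j-2+\eta}\le6+2\log\frac1\eta\le B.$$
So again $f_x\le0$ if $z\le0$, and $f_x\le2z\le8z^3/B^2$ if $z>B/2$. In the remaining case $f_x(j)\le j(B\,\mathbb I_{j=1}-b)$, and (6) gives
$$\mathbb E f_x(\mu_x)\le nr_x\big(B(1-r_x)^{n-1}-b\big)\le\frac n{n-1}\max_{v\ge0}v(z-bv)_+=\frac n{n-1}\cdot\frac{z^2}{4b}.$$
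Summing over $x$ proves (5). ∎

### 4.2 Lower bound

We permute the source and the competitor together. For a permutation $\sigma$ of $[k]$, let $p^\sigma$ give symbol $\sigma(i)$ the probability $p_i$.

**Lemma 6.** *Let $r$ be supported on $[K]$ with $K<k$, and let $D(r\|p)<\infty$. Let $T\subseteq[K]$ have mass $w=r(T)>0$. Draw $\sigma$ uniformly, and then draw $X_1,X_2,\ldots$ i.i.d. from $r^\sigma$. For every predictor $q$ and every $t\ge1$,*
$$\mathbb E\log\frac{p^\sigma(X_t)}{q(X_t\mid X^{t-1})}\ge\sum_{i\in T}r_i(1-r_i)^{t-1}\log\frac{(k-K)r_i}w-D(r\|p).$$

*Proof.* Write $X_j=\sigma(Y_j)$, where the $Y_j$ are i.i.d. from $r$ and independent of $\sigma$. Let $U$ be the set of elements of $T$ absent from $Y^{t-1}$. Reveal $Y^{t-1}$, and reveal $\sigma(i)$ for all $i\in[K]\setminus U$. This information determines $X^{t-1}$.

Given it, $X_t=\sigma(i)$ with probability $r_i$ for each $i\in[K]\setminus U$. Every other symbol has probability
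$$\frac{r(U)}{k-K+|U|}\le\frac w{k-K}.$$
The conditional expectation of $-\log q(X_t\mid X^{t-1})$ is at least the entropy of this distribution, hence at least
$$H(r)+\sum_{i\in U}r_i\log\frac{(k-K)r_i}w.$$
Finally, $\Pr(i\in U)=(1-r_i)^{t-1}$ for $i\in T$, and $\mathbb E\log p^\sigma(X_t)=-H(r)-D(r\|p)$. ∎

Summing over $t\le n$ bounds the regret of a code on $X^n$. An average over $\sigma$ is at most the maximum over $\sigma$, so the lemma lower-bounds $\tilde R$ and $\tilde\rho_n$ for any permutation-closed class containing $p$.

## 5 Redundancy of unordered power laws

We now prove Theorem 1. Let $N$ be $n$, $nL/\alpha$ or $2nL/\alpha$, according as we treat $\hat R$, $\tilde R$ or $\tilde\rho_n$. Put
$$\epsilon=\epsilon(ck/N^\alpha),\qquad m=n\epsilon,\qquad M=N\epsilon,\qquad h=i_0+\lceil M/L\rceil,\qquad w=1-(1-\epsilon)\sum_{i\le h}p_i^*.$$
The equation defining $\epsilon$ is equivalent to
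$$\frac{k(1-\epsilon)}\epsilon\,ci^{-\alpha}=\Big(\frac Mi\Big)^\alpha.\tag{7}$$
In each case the target value per symbol is $\log\frac1{1-\epsilon}+\alpha\epsilon+o(\epsilon)$.

**Lemma 7.** *Under (1),*
$$\log\frac km\sim\log\frac kM\sim L,\qquad\log n=o(m),\qquad h=o(M),\qquad w\sim\epsilon.$$

*Proof.* The number $m$ is within a factor of two of
$$\min\big\{n,\ \big(cnk\,(n/N)^\alpha\big)^{1/(\alpha+1)}\big\},$$
and eventually $1\le N/n=O(L)$. So both $\log(k/m)$ and $\log(k/M)$ equal $L+O(\log L)$.

Since $\mathcal P$ is nonempty, $ck\ge k/C_{k,\alpha}\ge1$. Hence $L\le\log k$, and $k\to\infty$. As $k/C_{k,\alpha}$ grows at least as a fixed power of $k$, we get $ck(n/N)^\alpha\to\infty$. Thus eventually $M\ge m\ge\frac12n^{1/(\alpha+1)}$, which gives $\log n=o(m)$ and $h=o(M)$.

By (7),
$$w=\epsilon+(1-\epsilon)\sum_{i>h}p^*_i=\epsilon\Big(1+\frac1k\sum_{h<i\le k}(M/i)^\alpha\Big).$$
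Every term of the last sum is at most $L^\alpha$, and those with $i>\sqrt{kM}$ are at most $(M/k)^{\alpha/2}$. Therefore
$$0\le\frac w\epsilon-1\le L^\alpha\sqrt{M/k}+(M/k)^{\alpha/2}\to0.\qquad∎$$

### 5.1 Upper bounds

Apply Lemma 5 with this $m$ to any $p\in\mathcal P$. Then $\log(n/s)=\log\frac1{1-\epsilon}$. Also $B\sim L$, so (2) eventually holds.

Let $M'=\delta^{-1/\alpha}M\sim M$. By (7), the symbol of rank $i$ has $z_x\le\alpha\log(M'/i)$. Hence
$$S_j\le\int_0^{M'}\Big(\alpha\log\frac{M'}y\Big)^jdy=j!\,\alpha^jM'.$$
Uniformly in $p$ we obtain the following.

- If $N=n$, then $S_1\le(1+o(1))\alpha m$ and $S_2/B=o(m)$.
- If $N=nL/\alpha$, then $S_2/(2B)\le(1+o(1))\alpha m$ and $S_3/B^2=o(m)$.
- If $N=2nL/\alpha$, then $S_2/(4B)\le(1+o(1))\alpha m$ and $S_3/B^2=o(m)$.

Since $\log n=o(m)$, inequalities (3), (4) and (5) give the three upper bounds.

### 5.2 Worst-case lower bound

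Here $N=n$ and $M=m$. We use Shtarkov's formula $\hat R=\log\sum_{x^n}\max_{p\in\mathcal P}p(x^n)$ [10].

Let $j$ be a mode of the binomial distribution with parameters $n$ and $w$. It has probability at least $1/(n+1)$, and $j\sim M$. Keep only the sequences having exactly $j$ entries outside $[h]$, all different. For each of them, some permutation of $p^*$ fixes $[h]$ and gives these entries the probabilities $p^*_{h+1},\ldots,p^*_{h+j}$. So by (7),
$$\begin{aligned}e^{\hat R}&\ge\binom nj\Big(\frac{1-w}{1-\epsilon}\Big)^{n-j}\prod_{l=1}^j(k-h-l+1)\,p^*_{h+l}\\
&=(1-\epsilon)^{-n}\binom njw^j(1-w)^{n-j}\prod_{l=1}^j\frac\epsilon w\cdot\frac{k-h-l+1}k\Big(\frac M{h+l}\Big)^\alpha.\end{aligned}$$
By Lemma 7, the factors $\epsilon/w$ and $(k-h-l+1)/k$ tend to one uniformly, and $\sum_{l\le j}\log\frac M{h+l}\sim M$. Hence
$$\hat R\ge n\log\frac1{1-\epsilon}+\alpha m-o(m).$$

### 5.3 Agnostic lower bounds

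Now $N$ is $nL/\alpha$ or $2nL/\alpha$. Let $K=\lfloor M\rfloor$, $T=\{h+1,\ldots,K\}$, $\ell_i=\log(M/i)$ and $Z=\sum_{i\in T}\ell_i$. Define the source
$$r_i=(1-\epsilon)p_i^*\quad(i\le h),\qquad r_i=w\ell_i/Z\quad(i\in T),\qquad r_i=0\quad(i>K).$$
Since $h=o(M)$, comparison with integrals gives $Z\sim M$ and $\sum_{i\in T}\ell_i^2\sim2M$. Consequently
$$\sum_{i\in T}r_i\ell_i\sim2\epsilon,\qquad\sum_{i\in T}r_i^2\sim\frac{2\epsilon}N.\tag{8}$$

With $p=p^*$, the bound of Lemma 6 can be rearranged as
$$(1-w)\log\frac1{1-\epsilon}+\sum_{i\in T}r_i\log\frac{(k-K)p_i^*}w-\sum_{i\in T}r_i\big(1-(1-r_i)^{t-1}\big)\log\frac{(k-K)r_i}w.$$
By (7) and Lemma 7, uniformly for $i\in T$,
$$\log\frac{(k-K)p^*_i}w=\log\frac1{1-\epsilon}+\alpha\ell_i+o(1).$$
Since $\ell_i\le\log L$, we also have $\log\frac{(k-K)r_i}w\le(1+o(1))L$. Now use $0\le1-(1-r_i)^{t-1}\le(t-1)r_i$ and (8). Uniformly for $t\le n$, the regret at step $t$ is at least
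$$\log\frac1{1-\epsilon}+2\alpha\epsilon-\frac{2(t-1)L}N\,\epsilon-o(\epsilon).$$

For $N=2nL/\alpha$, take $t=n$. For $N=nL/\alpha$, average over $t\le n$. In both cases the result is $\log\frac1{1-\epsilon}+\alpha\epsilon-o(\epsilon)$, which completes the proof of Theorem 1. ∎

The source $r$ is within total variation distance $w\sim\epsilon$ of $p^*$. So whenever $\tilde R=o(n)$, assuming Zipf's law up to a fixed total variation error does not lower even the leading constant.

## 6 Nearly Zipf sources and Bayes mixtures

### 6.1 Proof of Theorem 2

The hypotheses imply $\gamma>\beta$, condition (1), and $L=\Theta(\log n)$.

*Upper bound.* The competitor $p$ that maximizes the expected regret minimizes $D(r\|p)$, so we may assume $nD(r\|p)\le\Lambda$. Apply Lemma 4 with $m=\Lambda/\log n$. Its first two terms are $o(\Lambda)$, and $B=(\gamma-\beta+o(1))\log n$.

Let $h=\lfloor\Lambda/\log^2n\rfloor$. The $h$ most likely symbols of $p$ contribute $O(\log n)$ each, hence $o(\Lambda)$ in total. Let $A$ be the set of remaining symbols. For $x\in A$,
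$$z_x\le z^*:=\log\frac{knch^{-\alpha}}{\delta m}=\big(1+\gamma-(\alpha+1)\beta+o(1)\big)\log n.$$
Eventually $0<z^*<B$, because $\alpha\beta>1$. So $g_x(j)\le z^*j$ on $A$, and $A$ contributes at most $z^*n\,r(A)$ in expectation.

Next, $p(A)\le n^{\beta(1-\alpha)+o(1)}$, and the data-processing inequality gives
$$\Lambda\ge nD(r\|p)\ge n\,r(A)\log\frac{r(A)}{e\,p(A)}.$$
Either $n\,r(A)\le\Lambda/\log^2n$, or the last logarithm is at least $(\alpha\beta-1-o(1))\log n$. In both cases
$$n\,r(A)\le\frac{(1+o(1))\Lambda}{(\alpha\beta-1)\log n}.$$
Multiplying by $z^*$ gives the bound.

*Lower bound.* Fix $\xi\in(0,1)$, and now let
$$h=\lceil\Lambda\rceil,\qquad T=\{h+1,\ldots,2h\},\qquad w=\frac{\xi\Lambda}{(\alpha\beta-1)\,n\log n}.$$
Let $r$ spread mass $w$ uniformly over $T$, and mass $1-w$ over $[h]$ in proportion to $p^*$.

The symbols in $[h]$ contribute $O(nw+nh^{1-\alpha})=o(\Lambda)$ to $nD(r\|p^*)$. Those in $T$ contribute
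$$nw\big(\log(wh^{\alpha-1})+O(1)\big)=(\xi+o(1))\Lambda.$$
Hence all permutations of $r$ are eventually admissible sources.

On $T$ we have $nr_i\to0$. Summing Lemma 6 over $t\le n$ with $K=2h$,
$$\tilde R_\Lambda\ge(1-o(1))\,nw\log\frac{k-2h}h-(\xi+o(1))\Lambda=\xi\Big(\frac{\gamma-\beta}{\alpha\beta-1}-1\Big)\Lambda-o(\Lambda).$$
Letting $\xi\to1$ completes the proof. ∎

### 6.2 Proof of Theorem 3

For $p\in\mathcal P$, let $p'$ be the Zipf distribution of order one that ranks the symbols as $p$ does, with ties broken by index. Then $p_x\le c\,(C_{k,1}p'_x)^\alpha$. Also $p'(x^n)\le\prod_x(\mu_x/n)^{\mu_x}$. Therefore
$$q(x^n)\le(cC_{k,1}^\alpha)^n\prod_x\Big(\frac{\mu_x}n\Big)^{(\alpha-1)\mu_x}q'(x^n),\tag{9}$$
where the distribution $q'$ is the corresponding mixture of the $(p')^n$.

Let $r$ be uniform on $T=\{n+1,\ldots,2n\}$, and draw $\sigma$ and $X^n$ as in Lemma 6. Then
$$\mathbb E\log(p^*)^\sigma(X^n)\ge n\log c-\alpha n\log(2n),\qquad\mathbb E\sum_x\mu_x\log\mu_x\le\mathbb E\sum_x\mu_x(\mu_x-1)\le n.$$
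Apply Lemma 6 to $q'$ with $p=r$ and $K=2n$, and sum over $t\le n$. Since $1-(1-1/n)^n>1/2$,
$$\mathbb E\log\frac1{q'(X^n)}\ge n\log n+\frac n2\log\frac{k-2n}n.$$
Combining these three estimates with (9), the terms in $n\log n$ and $n\log c$ cancel, leaving
$$\mathbb E\log\frac{(p^*)^\sigma(X^n)}{q(X^n)}\ge\frac n2\log\frac{k-2n}n-\alpha n\log(2C_{k,1})-(\alpha-1)n.$$
Some $\sigma$ achieves at least this average. ∎
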